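# When $K$ Augmentations Cost a Factor $\log K$: Tight Bounds for Robust Semi-Supervised Learning with a Confident Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization bound behind MaxMatch grows linearly in the number $K$ of augmentations. For binary VC classes, a suitable learner is known to avoid any dependence on $K$. We show that this can fail once predictions carry a confidence margin. Consider two classes, and suppose that some score function in the model is correct with margin $\gamma$ on all augmentations. Let the model have fat-shattering dimension at most $d$ at scale $\alpha$. For $\gamma/2<\alpha\le\gamma$, the minimax robust risk with $n_l$ labeled and $n_u$ unlabeled samples, in the worst case over such models, has order
$$\min\{1,\ d/n_l+d\log K/(n_l+n_u)\}.$$
For $\alpha\le\gamma/2$, it has an upper bound independent of $K$. The lower bound applies to every learner. It also yields a PAC learnable class with countably many labels that is not robustly learnable. Finally, we prove that a maximum over $K$ views multiplies the fat-shattering dimension by $O(\log K)$ at the same scale, which answers a question of Attias and Kontorovich for the maximum.

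## 1 Introduction

Data augmentation is now a standard way to learn from unlabeled images. A model is shown several transformed views of one input and is trained to give them the same label. Methods such as FixMatch [2] combine this principle with a confidence threshold, so that only predictions with a sufficient margin are trusted.

Jiang et al. [1] connected this practice to the *robust risk*, the probability that at least one of $K$ views is misclassified. Their method, MaxMatch, penalizes the least consistent view. For convolutional networks with $W$ parameters and $n_c$ classes, their generalization gap has order
$$K\sqrt{\frac{W_g\log n_u}{n_u}}+\log^2(n_ln_c)\sqrt{\frac{W}{n_l}},$$
where $W_g$ counts the parameters of a single-output network. Thus $K$ enters through the unlabeled term alone.

It is natural to ask how much of this dependence is necessary. For binary classifiers of finite VC dimension, none of it is: a learner that may predict outside the model needs no more data as $K$ grows [3], and even attains the optimal VC rates [4]. These results do not cover models described only by their confident predictions, or models with arbitrarily many classes.

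We determine the optimal dependence on $K$ for such score models in the realizable case, where some member of the model is confidently correct on all views. Capacity is measured by the fat-shattering dimension $d$ at one scale $\alpha$, and the answer depends on how $\alpha$ compares with the margin $\gamma$. We make three contributions.

- **A lower bound for all learners.** For $\alpha>\gamma/2$, we construct a model of dimension at most $d$ on which every learner needs $\Omega(d\log K/\epsilon)$ samples to reach a small robust risk $\epsilon$. The construction also separates PAC learnability from robust learnability when there are countably many labels.
- **A matching algorithm and a sharp threshold.** For $\gamma/2<\alpha\le\gamma$, a soft form of worst-case consistency training attains the minimax rate in $d,K,n_l,n_u$ up to universal constants. For $\alpha\le\gamma/2$, a voting learner removes $K$ entirely.
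- **The optimal dependence on $K$ for consistency minimizers.** For $\alpha\le\gamma/2$, we prove a uniform bound of the MaxMatch type, proportional to $\log K$, for all models that fit the data confidently. It follows from a new same-scale bound on the fat-shattering dimension of a maximum.

Our hard models are combinatorial. We claim no lower bound for convolutional networks.

## 2 Related Work

### 2.1 Robust Learning

Learning with finitely many perturbations was studied by Feige, Mansour and Schapire [5] and by Attias, Kontorovich and Mansour [6]. Montasser, Hanneke and Srebro [3] showed that proper learners can fail on VC classes, whereas improper learners succeed for arbitrary perturbation sets. Montasser [7] obtained a linear dependence on the VC dimension by bagging, and Hanneke and Shaeiri [4] obtained optimal rates. Attias and Hanneke [8] treated real-valued classes whose fat-shattering dimension is finite at all scales. Attias, Hanneke and Mansour [9] reduced semi-supervised robust learning to pseudo-labeling followed by noisy robust learning.

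Our algorithms build on these works. Algorithm 1 combines the reduction of [9] with the per-example weights of [5], and Theorem 3 uses the bagging idea of [7]. To our knowledge, earlier examples in which the sample size grows with $K$ at fixed dimension concern only proper learners or uniform convergence.

### 2.2 Margins and Partial Concepts

The confident predictions of a score model form a partial concept class in the sense of Alon, Hanneke, Holzman and Moran [10]. The optimal scale for non-robust uniform convergence is studied in [11], [12]. For a maximum of $K$ classes of total dimension $d$, Attias and Kontorovich [13] proved the same-scale bound $O(d\log^2 d)$. For bounded classes they also proved a bound with a factor $\log^{1+\epsilon}K$, at a smaller scale. They asked whether $O(d\log K)$ holds at the same scale.

Our lower bound uses the Popescu–Rohrlich correlation [14] and the parity contradiction underlying the CHSH inequality [15]. It was guided by the square-free pseudo-cubes of Brukhim et al. [16], although we do not use their construction. The passage from partial to multiclass concepts follows Pabbaraju [17].

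## 3 Model Formulation

We first define the minimax robust risk. We then construct the hard model and derive its consequences.

### 3.1 Minimax Robust Risk

Let $\mathcal X$ be a countable input space, with labels in $\{\pm1\}$. Fix transformations $\tau_1,\dots,\tau_K:\mathcal X\to\mathcal X$, where $\tau_1$ is the identity. The uncertainty set of $x$ is $\mathcal B(x)=\{\tau_j(x):j\in[K]\}$. As in [1], the robust risk of a classifier $h$ is
$$R_{\mathcal D}(h)=\mathbb P_{(x,y)\sim\mathcal D}\big[\exists z\in\mathcal B(x):h(z)\ne y\big].$$
A *model* is a class $\mathcal F\subseteq\mathbb R^{\mathcal X}$ of scores. Throughout, $\gamma>0$ is fixed, $d,n_l\ge1$, $K\ge2$, and $c,C$ denote positive universal constants.

**Definition 1 (Confident distribution).** A distribution $\mathcal D$ is *confident* if some $f\in\mathcal F$ satisfies $yf(z)\ge\gamma$ for all $z\in\mathcal B(x)$, for almost every $(x,y)$.

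If $f$ is a difference of two logits, a probability threshold $\beta>1/2$ corresponds to $\gamma=\log\frac{\beta}{1-\beta}$.

**Definition 2 (Fat-shattering dimension).** Points $z_1,\dots,z_N$ are *$\alpha$-shattered* if there are thresholds $\lambda_i$ such that every $v\in\{\pm1\}^N$ has an $f\in\mathcal F$ with $v_i(f(z_i)-\lambda_i)\ge\alpha$ for all $i$. The largest such $N$ is $\mathrm{fat}_\alpha(\mathcal F)$.

**Definition 3 (Minimax robust risk).** A learner knows $\mathcal F$ and the transformations. It receives $n_l$ labeled and $n_u$ unlabeled independent samples, may use randomness, and outputs an arbitrary classifier $\hat h$. Set
$$\mathcal E_\alpha(d,K,n_l,n_u)=\sup_{\substack{\mathcal X,\tau,\mathcal F:\\ \mathrm{fat}_\alpha(\mathcal F)\le d}}\ \inf_{\text{learner}}\ \sup_{\mathcal D\text{ confident}}\mathbb E\,R_{\mathcal D}(\hat h).$$

Only $\alpha\le\gamma$ is of interest, since the class of all $\{\pm\gamma\}$-valued functions has dimension zero at larger scales.

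### 3.2 Lower Bound for General Learners

Fix $m\ge1$. A parameter is a pair $\theta=(b,A)\in\mathbb F_2^m\times\mathbb F_2^{m\times m}$ satisfying
$$A_{ij}+A_{ji}=b_ib_j\qquad(i\ne j).\tag{1}$$
Let $\Theta$ be the set of parameters, and write $A_i$ for the $i$-th row of $A$.

At each *site* $i\in[m]$ there are two kinds of points:

- *clean inputs* $(i,s,a)$, with $s\in\mathbb F_2$ and $a\in\mathbb F_2^m$;
- *augmented inputs* $[i,a^0,a^1]$, with two patches $a^0,a^1\in\mathbb F_2^m$.

For $w\in\mathbb F_2^m$, the transformation $\tau_w$ sends $(i,s,a)$ to the augmented input with $a^s=a$ and $a^{1-s}=w$. It fixes all augmented inputs. One may picture an object $a$ in patch $s$, with the other patch filled by a background $w$. Including the identity, there are $2^m+1$ transformations. Define
$$f_\theta(i,s,a)=\gamma(-1)^s,\qquad
f_\theta[i,a^0,a^1]=\begin{cases}\gamma(-1)^{b_i},&a^{b_i}=A_i,\\0,&\text{otherwise.}\end{cases}$$
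The example of $\theta$ at site $i$ is $x_i(\theta)=(i,b_i,A_i)$, with label $(-1)^{b_i}$. The score $f_\theta$ is correct with margin $\gamma$ on all of $\mathcal B(x_i(\theta))$.

**Proposition 1.** *The model $\mathcal F_m=\{f_\theta:\theta\in\Theta\}$ has the following properties.*

*(a) $\mathrm{fat}_\alpha(\mathcal F_m)\le1$ for every $\alpha>\gamma/2$.*

*(b) For each $i$ there is an involution $\varphi_i$ of $\Theta$ that leaves the labeled examples at all other sites unchanged. The examples $x_i(\theta)$ and $x_i(\varphi_i\theta)$ have opposite labels and intersecting uncertainty sets.*

By (a), no two fixed points can be labeled freely with confidence. By (b), the examples at all other sites still leave an ambiguous point at site $i$. The two properties are compatible because the ambiguous point depends on those other examples. The proof is in Appendix B.

**Theorem 1 (Lower bound for all learners).** *Let $K\ge3$ and $n\ge1$. There are $K$ transformations and a finite model, independent of $n$, with $\mathrm{fat}_\alpha(\mathcal F)\le d$ for all $\alpha>\gamma/2$, such that the following holds. Every learner that receives $n$ samples, even if all are labeled, has*
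$$\mathbb E\,R_{\mathcal D}(\hat h)\ge\frac14\min\left\{1,\frac{d\lfloor\log_2(K-1)\rfloor}{2n}\right\}\tag{2}$$
*for some confident $\mathcal D$.*

**Remark 1.** For any such model with $\alpha\le\gamma$, the ordinary error under a confident distribution can be made at most $d/(n+1)$ in expectation [10], [18]. The factor $\log K$ is therefore the price of robustness. The proof of Theorem 1 is in Appendix C.

### 3.3 Consequences for Learnability

With more than two classes, the same obstruction appears without any margin. The following is proved in Appendix D.

**Corollary 1.**

*(a) For $K\ge3$, there are $K$ transformations and a finite class $\mathcal G$ of classifiers with $2^{O(\log^2K)}$ labels such that:*

- *some learner has expected ordinary error at most $d/(n+1)$ under every distribution realizable by $\mathcal G$;*
- *every learner satisfies (2) for some distribution on which a member of $\mathcal G$ has zero robust risk.*

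*(b) Allow finite uncertainty sets of unbounded size. There is a score model with $\mathrm{fat}_\alpha\le1$ for all $\alpha>\gamma/2$ on which, for every $n$, every learner has expected robust risk at least $1/4$ under some confident distribution. The same failure occurs, under robustly realizable distributions, for a PAC learnable class with countably many labels.*

## 4 Optimization

We now match Theorem 1. MaxMatch puts all the weight of an unlabeled input on its worst view. Algorithm 1 instead doubles the weight of a view each time that view is misclassified, and uses fresh data in every round. It calls a learner $\mathsf L$, constructed in Appendix A, whose expected ordinary error from $k$ samples is $O(\eta+d/(k+1))$ when a fraction $\eta$ of the labels is corrupted. The algorithm is not claimed to be computationally efficient.

**Algorithm 1 (Soft worst-case consistency).**

1. Remove the labels of $\lfloor n_l/2\rfloor$ labeled samples and add them to the unlabeled set.
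2. Run $\mathsf L$ on the remaining labeled samples to obtain a pseudo-labeler $g$.
3. Split the unlabeled set into $T=\lceil4\log_2K\rceil$ equal batches, discarding the remainder.
4. For $t=1,\dots,T$:
   - Set $M_{t-1}(x,j)=|\{s<t:h_s(\tau_jx)\ne g(x)\}|$ and $\rho_t(j\mid x)\propto2^{M_{t-1}(x,j)}$.
   - For each $x$ in batch $t$, independently draw $j\sim\rho_t(\cdot\mid x)$.
   - Run $\mathsf L$ on the pairs $(\tau_jx,g(x))$ to obtain $h_t$.
5. Output the majority vote of $h_1,\dots,h_T$.

**Theorem 2 (Minimax rate above half the margin).** *For $\gamma/2<\alpha\le\gamma$,*
$$c\min\left\{1,\frac d{n_l}+\frac{d\log K}{n_l+n_u}\right\}\le\mathcal E_\alpha(d,K,n_l,n_u)\le C\min\left\{1,\frac d{n_l}+\frac{d\log K}{n_l+n_u}\right\}.$$
*Algorithm 1 attains the upper bound.*

*Proof sketch.* If the vote is wrong on a view, that view has weight at least $2^{T/2}$. The total weight of its input starts at $K$, so the weighted errors on that input must sum to $\Omega(T)$. Each round is an ordinary learning problem, and Markov's inequality gives the upper bound. The lower bound combines Theorem 1 with the usual cost of learning the labels. Appendix E gives the full proof. ∎

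The restriction $\alpha>\gamma/2$ in Theorem 1 is exactly what is needed.

**Theorem 3 (No dependence on $K$ at or below half the margin).** *For $0<\alpha\le\gamma/2$,*
$$c\min\{1,d/n_l\}\le\mathcal E_\alpha(d,K,n_l,n_u)\le C\,\frac{d\log^2(n_l+1)}{n_l}.$$

The proof is in Appendix F.

**Remark 2.** Theorem 2 confirms a feature of the bound in [1]: the entire cost of the augmentations can be paid with unlabeled data. Theorem 3 shows when this cost can be avoided. For instance, if the empirical Rademacher complexity is at most $R/\sqrt n$ on every sample of every size $n$, then $\mathrm{fat}_{\gamma/2}\le4R^2/\gamma^2$, and Theorem 3 applies. One can remove $K$ from the guarantee, or measure capacity only above scale $\gamma/2$, but one cannot do both.

## 5 Instantiation for Worst-Case Consistency Minimizers

The preceding learners output votes. MaxMatch returns a single member of the model, and its guarantee is uniform over that model. To obtain such a guarantee, we need to control the maximum over views directly.

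**Theorem 4 (Same-scale bound for maxima).** *Let $\alpha>0$. If $\mathrm{fat}_\alpha(\mathcal F)\le d$, then*
$$\mathrm{fat}_\alpha\big(\{x\mapsto\max_{j\in[K]}f(\tau_jx):f\in\mathcal F\}\big)\le Cd\log K.$$
*The same bound holds for $\{\max_jf_j:f_j\in\mathcal F_j\}$ whenever $\sum_{j=1}^K\mathrm{fat}_\alpha(\mathcal F_j)\le d$.*

The second statement is the bound asked for in [13], in the case of the maximum. It requires no bound on the range of the functions.

Say that $f$ *fits the data confidently* if two conditions hold. First, $yf(x)\ge\gamma$ on every labeled sample. Second, for every unlabeled sample $x$, either $f\ge\gamma$ on all of $\mathcal B(x)$ or $f\le-\gamma$ on all of $\mathcal B(x)$. These are margin versions of the two terms in the MaxMatch objective.

**Corollary 2.** *Suppose $\mathrm{fat}_{\gamma/2}(\mathcal F)\le d$ and $n_u\ge1$. For any $\mathcal D$, with probability at least $1-\delta$, every $f\in\mathcal F$ that fits the data confidently satisfies*
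$$R_{\mathcal D}(\operatorname{sign}f)\le C\,\frac{d\log^2(n_l+1)+\log(2/\delta)}{n_l}+C\,\frac{d\log K\,\log^2(n_u+1)+\log(2/\delta)}{n_u}.$$

Both results are proved in Appendix G.

**Remark 3.** The power of $\log K$ cannot be lowered in a bound of this form, by an example in the style of [3]. Take $m=\lfloor\log_2(K-1)\rfloor$ equally likely positive inputs, and give the $i$-th input the views $(i,S)$ for $S\subseteq[m]$. Let $f_S=-\gamma$ on the views $(i,S)$ with $i\in S$, and $f_S=\gamma$ elsewhere. This model has dimension at most one at every scale. If $n_l+n_u\le m/2$ and $S$ is the set of unseen inputs, then $f_S$ fits the data confidently and has robust risk at least $1/2$.

## 6 Conclusion

For binary score models with a confident target, we have determined how the number of augmentations affects the worst-case robust risk. When capacity is controlled only at a scale in $(\gamma/2,\gamma]$, every learner can be forced to pay a factor $\log K$, and unlabeled data suffice to pay it. At scales up to $\gamma/2$, voting removes this factor, while uniform bounds for consistency minimizers retain it. Three questions remain open: the agnostic rates, the logarithmic gap in Theorem 3, and the least number of labels needed in Corollary 1(a).

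## References

[1] Y. Jiang, X. Li, Y. Chen, Y. He, Q. Xu, Z. Yang, X. Cao, Q. Huang. MaxMatch: Semi-supervised learning with worst-case consistency. arXiv:2209.12611.

[2] K. Sohn et al. FixMatch: Simplifying semi-supervised learning with consistency and confidence. NeurIPS, 2020.

[3] O. Montasser, S. Hanneke, N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.

[4] S. Hanneke, A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260.

[5] U. Feige, Y. Mansour, R. Schapire. Learning and inference in the presence of corrupted inputs. COLT, 2015.

[6] I. Attias, A. Kontorovich, Y. Mansour. Improved generalization bounds for adversarially robust learning. arXiv:1810.02180.

[7] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. Preprint, 2026 (cited from memory).

[8] I. Attias, S. Hanneke. Adversarially robust PAC learnability of real-valued functions. ICML, 2023.

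[9] I. Attias, S. Hanneke, Y. Mansour. A characterization of semi-supervised adversarially robust PAC learnability. NeurIPS, 2022.

[10] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.

[11] S. Aiyer, Y. Mansour, S. Moran, H. Shao, T. Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684.

[12] N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336.

[13] I. Attias, A. Kontorovich. Fat-shattering dimension of $k$-fold aggregations. arXiv:2110.04763.

[14] S. Popescu, D. Rohrlich. Quantum nonlocality as an axiom. Foundations of Physics, 1994.

[15] J. Clauser, M. Horne, A. Shimony, R. Holt. Proposed experiment to test local hidden-variable theories. Physical Review Letters, 1969.

[16] N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.

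[17] C. Pabbaraju. Multiclass learnability does not imply sample compression. ALT, 2024.

[18] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. Information and Computation, 1994.

[19] P. Long. The complexity of learning according to two models of a drifting environment. Machine Learning, 1999.

[20] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

## Appendix A: Preliminaries

A *partial class* $\mathcal H$ consists of maps into $\{-1,+1,*\}$. Its VC dimension is the largest size of a set on which it realizes every $\pm1$ pattern.

Given points $z_s$ and thresholds $\lambda_s$, a score $f$ defines a partial concept on the indices $s$. Its value is $+1$ if $f(z_s)\ge\lambda_s+\alpha$, is $-1$ if $f(z_s)\le\lambda_s-\alpha$, and is $*$ otherwise. The resulting class has VC dimension at most $\mathrm{fat}_\alpha(\mathcal F)$. Repeated points cause no difficulty, because two thresholds at one point cannot be shattered.

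We use the Sauer–Shelah lemma and the following two results.

**Fact 1 ([18]).** If $V\subseteq\{\pm1\}^N$ has VC dimension $D$, the subgraph of the cube induced by $V$ has an orientation with all out-degrees at most $D$. Consequently, the *one-inclusion rule*, which resolves an ambiguous missing coordinate by taking the head of the corresponding edge, makes at most $D$ leave-one-out mistakes on each $v\in V$.

**Fact 2 ([10]; see [13, Lemma 9]).** For a partial class of VC dimension at most $d$ on $N$ points, there are at most $2^{\Gamma(d,N)}$ patterns in $\{\pm1\}^N$ such that each concept agrees with one of them wherever it is defined. Here
$$\Gamma(d,N)=\big((d+1)\log_2N+2\big)\log_2(N+1).$$

Let $\mathcal H$ be a nonempty partial class of VC dimension at most $d$. For a sequence $z_1,\dots,z_N$, possibly with repetitions, and $v\in\{\pm1\}^N$, set
$$\Delta(v)=\min_{h\in\mathcal H}|\{s:h(z_s)\ne v_s\}|.$$
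The value $*$ counts as a mismatch.

**Lemma 1.** *For each integer $r\ge0$, the set $\{v:\Delta(v)\le r\}$ has VC dimension less than $20(d+r)$. For uniform $v$, we have $\mathbb E\Delta(v)\ge N/40-d/2$.*

*Proof.* Suppose $N\ge20(d+r)$. A pattern with $\Delta(v)\le r$ is specified by $r$ positions containing its mismatches, its values there, and a pattern realized by $\mathcal H$ on the other positions. We have $\sum_{j\le N/20}\binom Nj\le2^{0.29N}$. By the Sauer–Shelah lemma, the number of such $v$ is therefore at most
$$\binom Nr2^r\sum_{j\le d}\binom Nj\le2^{0.63N}\le2^{N-1}.\tag{3}$$
Restricting to a subsequence does not increase $\Delta$. Applying (3) to a shattered subsequence proves the first claim.

The second claim is trivial if $N<20d$. Otherwise take $r=\lfloor N/20\rfloor-d$. By (3), $\Delta(v)\ge r+1\ge N/20-d$ with probability at least $1/2$. ∎

The next lemma orients the whole cube, as in agnostic one-inclusion prediction [19].

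**Lemma 2.** *There is a randomized learner $\mathsf L$ with the following property. For any distribution $\mathcal Q$ on $\mathcal X\times\{\pm1\}$, its expected error from $k\ge0$ samples is at most*
$$40\Big(\eta+\frac{d+1}{k+1}\Big),\qquad\text{where }\eta=\inf_{h\in\mathcal H}\mathcal Q[h(z)\ne y].$$

*Proof.* Put $N=k+1$ and fix a sequence of $N$ points. Along a cube edge, $\Delta$ changes by at most one. Let $V_r=\{v:\Delta(v)\in\{r,r+1\}\}$. By Lemma 1 and Fact 1, the graph on $V_r$ has an orientation with out-degrees at most $20(d+r+1)$.

Orient each cube edge as in $V_r$, where $r$ is the smaller value of $\Delta$ at its endpoints. Each vertex belongs to at most two sets $V_r$. Hence its out-degree is at most $40(d+\Delta(v)+1)$.

The learner draws a uniform position in $[N]$ and inserts the test point there among the training points. The training labels specify an edge, and the learner predicts according to its head. The full labeled sequence is i.i.d. and independent of the position. A mistake occurs exactly when the edge points away from the true pattern $v$. The error probability is thus at most $40(d+1+\mathbb E\Delta(v))/N$. Finally, $\mathbb E\Delta(v)\le N\eta$. ∎

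## Appendix B: Proof of Proposition 1

(a) All scores lie in $\{-\gamma,0,\gamma\}$. At an $\alpha$-shattered point, high and low scores differ by at least $2\alpha>\gamma$, so they must be $\gamma$ and $-\gamma$. Clean inputs have constant scores and cannot be shattered. Two augmented inputs at the same site never receive opposite nonzero scores.

It remains to consider $[i,a^0,a^1]$ and $[j,e^0,e^1]$ with $i\ne j$. Suppose a parameter gives them the scores $\gamma(-1)^s$ and $\gamma(-1)^t$. Then $b_i=s$, $b_j=t$, $A_i=a^s$ and $A_j=e^t$. By (1),
$$a^s_j+e^t_i=st.$$
Shattering would give this equation for all four pairs $(s,t)$. Sum the four equations in $\mathbb F_2$. Every term on the left appears twice, while the right sides sum to $1$. This is a contradiction.

(b) Let $\varphi_i$ replace $b_i$ by $b_i+1$, and replace $A_{ij}$ by $A_{ij}+b_j$ for each $j\ne i$. All other entries stay fixed. Constraint (1) is preserved, since
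$$A_{ij}+b_j+A_{ji}=(b_i+1)b_j.$$
This map is an involution. It fixes $(b_j,A_j)$ for $j\ne i$ and reverses the label at site $i$. Let $A_i'$ be the new $i$-th row. The augmented input at site $i$ with $a^{b_i}=A_i$ and $a^{1-b_i}=A_i'$ belongs to both uncertainty sets. ∎

## Appendix C: Proof of Theorem 1

Let $m=\lfloor\log_2(K-1)\rfloor$, and pad the list of transformations with copies of the identity. Take $d$ disjoint copies of the construction, each with its own parameter. Add one point $x_0$ that is fixed by all transformations and always has score $\gamma$. By Proposition 1(a), a set shattered at a scale above $\gamma/2$ has at most one point in each copy. Thus $\mathrm{fat}_\alpha\le d$.

There are $N=dm$ sites. Set $p=\min\{1/N,1/(2n)\}$. For $\theta\in\Theta^d$, let $\mathcal D_\theta$ give mass $p$ to the labeled example at each site, and the remaining mass to $(x_0,+1)$. This distribution is confident.

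Draw $\theta$ uniformly. The sequence of sampled sites is independent of $\theta$, and it misses a given site $i$ with probability at least $1-np\ge1/2$. Fix such a sequence and the learner's random seed. By Proposition 1(b), the learner sees the same data under $\theta$ and $\varphi_i\theta$, so it outputs the same classifier.

The two examples at site $i$ share a view and have opposite labels. The classifier therefore makes a robust error on at least one of them. Since $\varphi_i$ preserves the uniform distribution, the conditional probability of a robust error at site $i$ is at least $1/2$.

Summing over sites gives
$$\mathbb E_\theta\,\mathbb E\,R_{\mathcal D_\theta}(\hat h)\ge\frac{Np}4=\frac14\min\Big\{1,\frac{dm}{2n}\Big\}.$$
Some $\theta$ attains at least this average. ∎

## Appendix D: Proof of Corollary 1

(a) In a copy with parameter $\theta$, define a classifier that outputs $\operatorname{sign}f_\theta(z)$ if $f_\theta(z)\ne0$, and outputs the label $\theta$ otherwise. Let $\mathcal G$ be the product of these classes over the $d$ copies, with label $+1$ at $x_0$. It uses at most $2+|\Theta|=2^{O(m^2)}$ labels. Appendix C applies unchanged, since it does not restrict the labels that the learner may output.

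For ordinary learning, treat each copy separately. If a training label in that copy reveals $\theta$, use the corresponding classifier. Otherwise use the one-inclusion rule for the confident $\pm1$ patterns, which have VC dimension at most one. Predict arbitrarily if no pattern is consistent.

Consider a realizable sequence of $n+1$ examples, and count the leave-one-out mistakes in one copy.

- If at least two labels reveal $\theta$, there are no mistakes.
- If exactly one does, only that example can be mispredicted.
- If none does, Fact 1 gives at most one mistake.

Inserting the test point at a random position, as in Lemma 2, gives expected error at most $d/(n+1)$.

(b) Take the disjoint union of the input spaces for $m=1,2,\dots$, with one copy of each. Extend each $f_\theta$ by zero outside its own space, and let the model be the union of these classes. Points in different spaces never both have nonzero scores, and clean inputs never take both signs. Hence the dimension remains at most one for $\alpha>\gamma/2$.

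Given $n$, apply Appendix C with $d=1$ and $m=2n$, in which case $x_0$ has mass zero. The expected robust risk is at least $1/4$.

Replacing every zero of $f_\theta$ by the label $\theta$ gives a class with countably many labels and the same lower bound. The learner from (a), applied to the whole union, has expected ordinary error at most $1/(n+1)$. So this class is PAC learnable. ∎

## Appendix E: Proof of Theorem 2

**Upper bound.** The claim is trivial for $n_l=1$, so assume $n_l\ge2$. After step 1 there are at least $n_l/2$ labeled samples and $n'\ge(n_l+n_u)/3$ unlabeled samples.

Let $\mathcal H$ be the partial class that predicts $+1$ where $f\ge\gamma$ and $-1$ where $f\le-\gamma$. Its VC dimension is at most $\mathrm{fat}_\gamma(\mathcal F)\le d$. Take $\mathsf L$ from Lemma 2 for this class. Then $\eta=\mathbb P_{\mathcal D}[g(x)\ne y]$ satisfies $\mathbb E\eta\le160d/n_l$.

Condition on $g$ and the first $t-1$ rounds. The training pairs in round $t$ are i.i.d., and the target concept disagrees with their labels with probability $\eta$. Define
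$$e_t(x)=\sum_{j}\rho_t(j\mid x)\,\mathbb I[h_t(\tau_jx)\ne g(x)].$$
The error of $h_t$ on its training distribution is $\mathbb E_xe_t(x)$. Since $\lfloor n'/T\rfloor+1\ge n'/T$, Lemma 2 gives
$$\mathbb E\,e_t(x)\le40\big(\mathbb E\eta+2dT/n'\big).\tag{4}$$

For each $x$, round $t$ multiplies the total weight by $1+e_t(x)$. Hence
$$\sum_j2^{M_T(x,j)}\le K\exp\Big(\sum_{t=1}^Te_t(x)\Big).$$
If the majority vote differs from $g(x)$ on a view $\tau_jx$, then $M_T(x,j)\ge T/2$. In that case
$$\sum_te_t(x)\ge(T/2-\log_2K)\ln2\ge T/6.$$
Markov's inequality and (4) now give
$$\mathbb E\,R_{\mathcal D}(\hat h)\le\mathbb E\eta+240\big(\mathbb E\eta+2dT/n'\big)\le C\Big(\frac d{n_l}+\frac{d\log K}{n_l+n_u}\Big).$$

**Lower bound.** First let every transformation be the identity. Take $d$ points with arbitrary scores in $\{\pm\gamma\}$, and one point with constant score $\gamma$. This model has dimension at most $d$ at every scale.

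Give each of the $d$ points mass $\min\{1/d,1/(2n_l)\}$, put the remaining mass on the constant point, and choose the $d$ labels uniformly. Unlabeled samples are independent of these labels. Each of the $d$ points is absent from the labeled sample with probability at least $1/2$, and is then misclassified with probability $1/2$. Thus, for every $\alpha>0$,
$$\mathcal E_\alpha(d,K,n_l,n_u)\ge\tfrac14\min\{1,d/(2n_l)\}.\tag{5}$$

This suffices when $K=2$. For $K\ge3$, apply Theorem 1 with $n=n_l+n_u$, and note that $\lfloor\log_2(K-1)\rfloor\ge\frac12\log_2K$. The larger of (2) and (5) has the required order. ∎

## Appendix F: Proof of Theorem 3

The lower bound is (5). For the upper bound, note that $\mathrm{fat}_{\gamma/2}(\mathcal F)\le d$.

Consider any finite set of labeled examples on whose views some member of $\mathcal F$ is correct with margin $\gamma$, and fix one such member for it. Given $n_l$ labeled samples, the learner takes these functions for all $2^{n_l}$ subsets of indices. It outputs the majority vote of their signs, with all ties resolved as $+1$.

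Fix $N=n_l+1$ examples from a confident distribution, and write $f_S$ for the function attached to $S\subseteq[N]$. Let $E$ be the set of indices $i$ such that the learner trained without example $i$ misclassifies a view of $x_i$. Fix one such view $z_i$ for each $i\in E$. By exchangeability, the expected robust risk equals $\mathbb E|E|/N$.

For $i\in E$, at least half of the sets $S\subseteq[N]\setminus\{i\}$ satisfy $y_if_S(z_i)\le0$. Put $E_S=\{i\in E:y_if_S(z_i)\le0\}$. For uniform $S\subseteq[N]$, it follows that
$$\mathbb E_S|E_S|\ge|E|/4.$$

For each $f$, mark $i\in E$ as *good* if $y_if(z_i)\ge\gamma$ and as *bad* if $y_if(z_i)\le0$, leaving the other indices undefined. This partial class has VC dimension at most $d$, using the thresholds $y_i\gamma/2$. Complete it by Fact 2, and write $\Gamma=\Gamma(d,N)$.

If $|E_S|\ge r$, some completed pattern has at least $r$ bad indices, and none of them lies in $S$. For a fixed pattern this has probability at most $2^{-r}$. Therefore
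$$\mathbb E_S|E_S|\le\sum_{r\ge1}\min\{1,2^{\Gamma-r}\}\le\Gamma+2.$$
Thus $|E|\le4(\Gamma+2)\le Cd\log^2(n_l+1)$. ∎

## Appendix G: Proofs of Theorem 4 and Corollary 2

### G.1 Proof of Theorem 4

The idea is to reveal a few maximizing views and then resample the function from its posterior. The information estimate is of the kind used in correlation rounding [20].

Suppose the class of maxima $\alpha$-shatters $x_1,\dots,x_n$ with thresholds $\lambda_i$. Compare $f(\tau_jx_i)$, or $f_j(x_i)$ in the second statement, with $\lambda_i\pm\alpha$. This gives a partial class $\mathcal H$ on $[n]\times[K]$. Its VC dimension is at most $d$ in both cases. In the second case, this is because a shattered set has at most $\mathrm{fat}_\alpha(\mathcal F_j)$ pairs with second coordinate $j$.

For each $Z\in\{0,1\}^n$, shattering provides $h_Z\in\mathcal H$ with these properties:

- If $Z_i=0$, then $h_Z(i,j)=-1$ for every $j$. Set $J_i(Z)=0$.
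- If $Z_i=1$, then $h_Z(i,J_i(Z))=+1$ for some $J_i(Z)\in[K]$.

Let $p=1/80$ and $t=6400d$. Independently draw a vector $Z$ with i.i.d. Bernoulli$(p)$ entries, uniform indices $i_1,\dots,i_t\in[n]$, and a uniform $v\in\{\pm1\}^t$. Define
$$Y=\Big(v,\ \big(i_s,J_{i_s}(Z)\big)_{s:v_s=+1}\Big).$$
Using fresh randomness, draw $Z'$ from the conditional law of $Z$ given $Y$. Put
$$P=\{s:Z_{i_s}=1\},\qquad Q=\{s:v_s=-1,\ Z_{i_s}=Z'_{i_s}=1\}.$$

*Lower bound on $\mathbb E|Q|$.* Consider the points $z_s=(i_s,J_{i_s}(Z))$ for $s\in P$. If $v_s=+1$, then $J_{i_s}(Z')=J_{i_s}(Z)$, so $h_{Z'}(z_s)=+1$. If $v_s=-1$ and $s\notin Q$, then $Z'_{i_s}=0$, so $h_{Z'}(z_s)=-1$. Hence $\Delta(v|_P)\le|Q|$.

Given $Z$ and the indices, the points $z_s$ are fixed and $v|_P$ is uniform. Lemma 1 gives
$$\mathbb E|Q|\ge pt/40-d/2.\tag{6}$$

*Upper bound on $\mathbb E|Q|$.* Let $q_i=\mathbb P[Z_i=1\mid Y]$. Given $v$, an index $i_s$ with $v_s=-1$ is uniform and independent of $(Z,Y,Z')$. Thus
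$$\mathbb E|Q|\le\frac tn\sum_i\mathbb Eq_i^2.$$
By Pinsker's inequality, $\mathbb Eq_i^2=p^2+\mathbb E(q_i-p)^2\le p^2+\frac12I(Z_i;Y)$. The entries of $Z$ are independent of each other and of the signs and indices, so
$$\sum_iI(Z_i;Y)\le I(Z;Y)\le t\ln(K+1).$$
Consequently,
$$\mathbb E|Q|\le tp^2+\frac{t^2\ln(K+1)}{2n}.\tag{7}$$

Since $t(p/40-p^2)=d$, inequalities (6) and (7) give $n\le6400^2\,d\ln(K+1)$. ∎

### G.2 Proof of Corollary 2

Let $\mathcal U$ be a class with $\mathrm{fat}_{\gamma/2}(\mathcal U)\le D$, and let $\epsilon n\ge8$. We claim that, for $n$ i.i.d. samples,
$$\mathbb P\big[\exists u\in\mathcal U:\ u\ge\gamma\text{ on the sample and }\mathbb P(u\le0)>\epsilon\big]\le2\cdot2^{\Gamma(D,2n)-\epsilon n/2}.\tag{8}$$

Given such a $u$, an independent second sample has at least $\epsilon n/2$ points with $u\le0$ with probability at least $1/2$, by Chebyshev's inequality. Fix the double sample. Mark its points good where $u\ge\gamma$ and bad where $u\le0$, and complete this partial class by Fact 2.

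Now swap corresponding points of the two samples independently at random. A fixed pattern with at least $\epsilon n/2$ bad points has all of them in the second sample with probability at most $2^{-\epsilon n/2}$. A union bound proves (8).

Apply (8) to the labeled data with $u_f(x,y)=yf(x)$. This class has dimension at most $d$. Apply it to the unlabeled data with
$$c_f(x)=\max\Big\{\min_jf(\tau_jx),\ \min_j\big(-f(\tau_jx)\big)\Big\}.$$
The first part of Theorem 4 bounds the dimension of each minimum. The second part, applied to their maximum, gives $\mathrm{fat}_{\gamma/2}(\{c_f\})\le Cd\log K$.

If $f$ fits the data confidently, then $u_f\ge\gamma$ and $c_f\ge\gamma$ on the respective samples. Since $x\in\mathcal B(x)$, the conditions $u_f(x,y)>0$ and $c_f(x)>0$ imply that every view is classified correctly. Hence
$$R_{\mathcal D}(\operatorname{sign}f)\le\mathbb P(u_f\le0)+\mathbb P(c_f\le0).$$
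Using (8) with failure probability $\delta/2$ for each term completes the proof. ∎
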